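\documentclass[10pt,onecolumn,prx,aps,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\MPS}{\mathrm{MPS}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Distributed comparison of matrix product states of intermediate bond dimension\\
takes nearly as many copies as learning them}
\author{Claude}
\date{Autonomous unpublished manuscript}


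\begin{abstract}
Two laboratories connected by a classical channel can estimate the overlap of their $n$-qubit pure states from about $2^{n/2}$ copies, quadratically fewer than tomography needs. Hinsche \emph{et al.}\ showed that polynomially many copies suffice when both magic and entanglement are $O(\log n)$. We determine how much can be gained from low entanglement along a chain. For matrix product states of bond dimension $\chi\ge\log^{13}n$, and additive error $\epsilon$ below a fixed constant less than $1/2$, the sample complexity is $\min\{n\chi^2,2^{n/2}\}/\epsilon+1/\epsilon^2$, up to factors polylogarithmic in $n\chi/\epsilon$. In this range, the better of two simple strategies is therefore nearly optimal: learn both states, or ignore their structure. The lower bound holds for all protocols with local operations and classical communication, and already for telling an overlap above $0.99$ from one below $0.01$. When $\chi$ is also at most polynomial in $n$, the hard states have $O(\log n)$ magic and $O(\log n)$ entanglement across every bipartition. The proof constructs matrix product states that imitate a slightly perturbed Haar-random state on nearly $\chi^2$ copies.
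\end{abstract}

\maketitle

\section{Introduction}

A direct way to gain confidence in two quantum processors is to check that they prepare the same state. If the processors sit in different laboratories, the check has to be made with local measurements and classical messages \cite{Elben}. One solution is to learn a description of each state and compare the descriptions. For general pure states of dimension $d$ this is wasteful. Learning takes $\Theta(d)$ copies at constant accuracy, whereas Anshu, Landau and Liu \cite{ALL} showed that $\Theta(\sqrt d)$ copies are necessary and sufficient for the comparison.

Since $\sqrt d$ is still exponential, Hinsche, Ioannou, Jerbi, Leone, Eisert and Carrasco \cite{Hinsche} asked which promises make the task efficient. They gave an efficient protocol for pure states whose magic and entanglement are $O(\log n)$, and a super-polynomial lower bound when both may be $\omega(\log n)$. They present their protocol as a way to avoid the cost of reconstructing the states, for instance by matrix product state tomography \cite{Cramer}. Their lower bound does not say how large such a saving can be. This leads to the question studied here:

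\begin{center}
\emph{Can two weakly entangled states be compared with substantially fewer copies than it takes to learn them?}
\end{center}

The general case suggests a quadratic saving. We show that for matrix product states on $n$ qubits with bond dimension between $\log^{13}n$ and $2^{n/4}/\sqrt n$, the worst-case saving at constant accuracy is at most polylogarithmic in $n$ and the bond dimension.

\subsection{Distributed inner product estimation}

We use the formulation of Refs.~\cite{ALL,Hinsche}.

\begin{definition}[Inner product estimation, IP]
Alice holds $k$ copies of $\rho$ and Bob holds $k$ copies of $\sigma$, where both states are promised to lie in a class $\mathcal C$. Using local operations and classical communication (LOCC), they must output a number that is within $\epsilon$ of $\tr(\rho\sigma)$ with probability at least $2/3$. The least $k$ for which this is possible is the \emph{sample complexity} of IP with respect to $\mathcal C$.
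\end{definition}

Each party may measure all of its copies jointly. Shared randomness is free, and there is no limit on interaction or on computation.

\subsection{Path entanglement}

The entanglement parameter in the performance guarantee of Ref.~\cite{Hinsche} is the \emph{path entanglement} $E_0^\pi$. It is the logarithm of the largest Schmidt rank among the $n-1$ cuts of the chain of qubits in the order $\pi$. We fix the order and write $\MPS(n,\chi)$ for the pure states with $E_0^\pi\le\log\chi$. These are the matrix product states (MPS) of bond dimension at most $\chi$ \cite{PVWC}.

This class has about $n\chi^2$ parameters, and its members can be learned from about that many copies. In the other direction, it contains all states on $2\lfloor\log\chi\rfloor$ qubits, so Ref.~\cite{ALL} gives a lower bound of $\Omega(\chi)$ for IP. Placing many such blocks along the chain in superposition raises this to about $\sqrt n\,\chi$. We are not aware of a stronger earlier bound. Haar-random states from a fixed subspace of the class cannot give one, because the protocol of Ref.~\cite{ALL} compares them with the square root of the dimension of that subspace.

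\section{Main results}

Throughout, $\log$ is the logarithm to base $2$, and
\begin{equation}\label{eq:K}
K:=\min\{n\chi^2,\,2^{n/2}\}.
\end{equation}

\subsection{Distributed inner product estimation}

\paragraph{No-go:}
Our main result closes the quadratic gap just described, up to logarithmic factors.

\begin{theorem}[IP no-go for MPS -- informal version of Theorem~\ref{thm:lower}]\label{ithm:lower}
Let $n$ be sufficiently large and $\chi\ge\log^{13}n$. An LOCC protocol that distinguishes $\tr(\rho\sigma)\ge0.99$ from $\tr(\rho\sigma)\le0.01$ for $\rho,\sigma\in\MPS(n,\chi)$ needs $\Omega(K/\log^{21}K)$ copies. This remains true if the states are also promised to have magic $M_0=O(\log K)$ and Schmidt rank $\poly(K)$ across every bipartition.
\end{theorem}

For $\log^{13}n\le\chi\le\poly(n)$, the hard states thus belong to the class that is shown to be efficiently verifiable in Ref.~\cite[Corollary 1]{Hinsche}. We have not tried to optimize the exponents $13$ and $21$.

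\paragraph{Algorithm:}
Standard tools give a matching upper bound.

\begin{theorem}[IP by learning -- informal version of Theorem~\ref{thm:upper}]
For all $n$, $\chi$ and $\epsilon\le1/2$, IP with respect to $\MPS(n,\chi)$ can be solved with $O(K\log(2n/\epsilon)/\epsilon+1/\epsilon^2)$ copies and single-copy measurements. No claim is made about the running time.
\end{theorem}

The formal version of Theorem~\ref{ithm:lower} also tracks the precision. The two bounds then agree in all three parameters.

\begin{corollary}[Sample complexity of IP for MPS]\label{cor:tight}
Fix $\epsilon_0<1/2$. For all sufficiently large $n$, all $\chi\ge\log^{13}n$ and all $0<\epsilon\le\epsilon_0$, the sample complexity $k$ of IP with respect to $\MPS(n,\chi)$ satisfies
\begin{equation}
\Omega\!\left(\frac{K}{\epsilon\log^{21}K}+\frac1{\epsilon^2}\right)\le k\le O\!\left(\frac{K\log(n/\epsilon)}{\epsilon}+\frac1{\epsilon^2}\right).
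\end{equation}
The implied constants depend only on $\epsilon_0$.
\end{corollary}

In particular, once $\chi\ge2^{n/4}/\sqrt n$, the promise of being an MPS saves at most a polynomial factor in $n$ over the general case.

\subsection{Hiding a random state}

An MPS cannot imitate a Haar-random state of much larger dimension for long. Its reduced states have purity at least $1/\chi$, and this is visible with $O(\chi)$ copies. We get past this barrier by adding a small \emph{mask} to the Haar-random state. The mask is an independent MPS of small norm that supplies the missing purity, along with the higher moments.

To add vectors conveniently, we let the number of copies be Poisson distributed. A vector $v$ then stands for the coherent state with amplitude $v$, which contains $\|v\|^2$ copies of $v/\|v\|$ on average.

\begin{theorem}[Hiding -- informal version of Theorem~\ref{thm:hide}]\label{ithm:hide}
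Let $L\ge2$, $\kappa\ge1$ and $0<\eta,\delta\le1/2$. Let $g$ be an isotropic complex Gaussian vector on $L$ qubits with $\E\|g\|^2=1$. There are random vectors $C$ and $Y$, independent of $g$ and of bond dimension at most $\sqrt\kappa\,\eta^{-2}\poly(L,\log(\kappa/\delta))$, such that $\E\|C\|^2\le\eta\kappa$ and no measurement distinguishes the coherent states with amplitudes $\sqrt\kappa\,g+C$ and $Y$ with advantage greater than $\delta$.
\end{theorem}

It is essential that the mask is itself an MPS and is independent of $g$. Write $G=\sqrt\kappa\,g$, and let primes and subscripts denote independent samples. We compare four pairs of inputs for Alice and Bob:
\begin{equation}\label{eq:chain}
(Y+C_1,\;Y+C_2)\ \approx\ (G+C_0+C_1,\;G+C_0+C_2)\ \approx\ (G+C_0+C_1,\;G'+C_0+C_2)\ \approx\ (Y+C_0,\;Y'+C_0).
\end{equation}
The outer steps are Theorem~\ref{ithm:hide}. The middle step holds for LOCC measurements because equal and independent Haar-random states of large dimension are hard to tell apart. The first pair consists of nearly parallel MPS, and the last pair of nearly orthogonal MPS. Superposing $n/(L+1)$ such blocks along the chain multiplies the number of copies by that factor and adds only $2$ to the bond dimension.

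To prove Theorem~\ref{ithm:hide}, we take $C$ and $Y$ to be sums $\sum_i\sqrt{w_i}\,\psi_i$ of independent Gaussian MPS. In the presence of a Gaussian vector, the outcome of any measurement depends on the weights essentially only through their first few power sums. Moreover, the first power sum has the same effect as the variance of the Gaussian vector. We move weight from the Gaussian vector to the MPS while holding the other power sums fixed. The part of the Gaussian vector that has not yet been converted controls the error.

Several of these ideas have precedents. Poissonization, and the use of matched moments to conceal many small probabilities, come from classical lower bounds for support size and entropy \cite{VV,WY}. The closest quantum results are the nearly quadratic lower bounds for spectrum estimation and rank testing of Fanizza, O'Donnell and Wadhwa \cite{FOW} and of Wang \cite{Wang}. Our recursion (\ref{eq:ibp2}) is a differential form of the Jucys--Murphy product formulas used in Ref.~\cite{FOW}. A path of spectra with constant power sums appears in Ref.~\cite{Liu}, and expansions by repeated Gaussian integration by parts are classical \cite{NP}. A spectrum describes one cut of a pure state. What is new here is the treatment of all cuts of a qubit chain at once, in the additive form that (\ref{eq:chain}) requires.

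The construction also applies to testing bond dimension. Soleimanifar and Wright \cite{SW} gave a test with $O(n\chi^2)$ copies. Lovitz and Lowe \cite{LL} showed that this is nearly optimal for tests with one-sided error on qudits, and Ref.~\cite{Wang} contains lower bounds with two-sided error. We obtain the following statement for qubits.

\begin{corollary}[Testing bond dimension]\label{cor:test}
Fix $\gamma\in(0,1/2)$. Let $n$ be sufficiently large and $\log^{13}n\le\chi\le2^{n/4}/\sqrt n$. Suppose a measurement on $k$ copies accepts each state in $\MPS(n,\chi)$ with probability at least $2/3$. Suppose it accepts with probability at most $1/3$ each pure state whose overlap with all members of $\MPS(n,\chi)$ is at most $\gamma$. Then $k=\Omega(n\chi^2/\log^{21}(n\chi))$.
\end{corollary}

\section{Comparison to learning-based approaches}

The Pauli sampler of Ref.~\cite{Hinsche} consumes $O(n^3\,2^{2E_0^\pi}2^{2M_0})$ Bell samples at constant accuracy. Learning the states consumes $O(n\,2^{2E_0^\pi}\log n)$ copies and needs no assumption on magic. Theorem~\ref{ithm:lower} shows that both exponents in the second bound are optimal for IP. No protocol, with or without Pauli sampling, solves IP on all MPS with $O(n^a2^{bE_0^\pi})$ copies if $a<1$ or $b<2$.

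This is a worst-case statement about copies, with path entanglement as the resource. It leaves room for protocols that improve the dependence on $E_0^\pi$ by paying in $M_0$, and for advantages in running time or in the simplicity of the measurements. It also does not concern the highly entangled states for which Denzler \emph{et al.}\ \cite{Denzler} showed that Pauli sampling is efficient. For weakly entangled states in our range of $\chi$, it shows that a polynomial saving in copies over learning has to come from some promise beyond the bond dimension.

\section{Discussion and future work}

The quadratic advantage of comparing over learning disappears for MPS with $\log^{13}n\le\chi\le2^{n/4}/\sqrt n$. The reason is that a small mask lets an MPS pass for a much larger random state until nearly $n\chi^2$ copies have been seen. Remark~\ref{rem:qc} extends the bound to the setting of Refs.~\cite{GHYZ,AS}, in which a few qubits may be exchanged.

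Several questions remain. Our hard pairs are close but not equal, so testing exact equality of two MPS could be cheaper than IP. We do not cover constant bond dimension. We also do not determine the optimal exponent when the Schmidt rank is at most $\chi$ across every bipartition, or when only the magic is bounded.

\appendix

\section{Preliminaries}

We write $\CN(0,\nu)$ for the circular complex Gaussian distribution with $\E|z|^2=\nu$. For a function of $v\in\C^D$, we write $\partial_x$ and $\bar\partial_x$ for the Wirtinger derivatives with respect to $v(x)$ and $\overline{v(x)}$. If $z\sim\CN(0,\nu)$, and $F$ is smooth with derivatives of polynomial growth, then
\begin{equation}\label{eq:stein}
\E[zF]=\nu\,\E[\partial F/\partial\bar z],\qquad \E[\bar zF]=\nu\,\E[\partial F/\partial z].
\end{equation}

\subsection{Measures of magic and entanglement}

The \emph{bond dimension} of a vector on a chain of qubits is its largest Schmidt rank over the cuts of the chain. It is subadditive under sums. The magic $M_0$ of an $n$-qubit pure state is $\log(m/2^n)$, where $m$ is the number of Pauli strings with nonzero expectation value.

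Suppose a state is supported on $s$ computational basis states. Then its Schmidt rank is at most $s$ across every bipartition. Also $M_0\le2\log s$, because a Pauli string with nonzero expectation value must have one of at most $s^2$ bit-flip patterns.

\subsection{Coherent states and statistical indistinguishability}

For $v\in\C^D$, the coherent state in the Fock space $\bigoplus_{t\ge0}\mathrm{Sym}^t(\C^D)$ is
\begin{equation}
\ket{\coh(v)}=e^{-\|v\|^2/2}\bigoplus_{t\ge0}\frac{v^{\otimes t}}{\sqrt{t!}}.
\end{equation}
Under the usual identification of Fock spaces, $\ket{\coh(u\oplus v)}=\ket{\coh(u)}\otimes\ket{\coh(v)}$.

\begin{definition}[Tests]
A \emph{test} is a function $f(v)=\bra{\coh(v)}M\ket{\coh(v)}$ with $0\le M\le I$. For random vectors $X$ and $X'$, let $\dist(X,X')=\sup_f|\E f(X)-\E f(X')|$, where $f$ ranges over tests. This is the trace distance between the averaged coherent states.
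\end{definition}

\begin{lemma}[Properties of tests]\label{lem:tests}
Let $f$ be a test on $\C^D$.
\begin{enumerate}
\item For every vector $z$ and every linear contraction $A$, the function $v\mapsto f(Av+z)$ is a test.
\item Each partial derivative of $f$, of any order, is bounded. For every $v$ and every $\Xi\in(\C^D)^{\otimes j}$,
\begin{equation}\label{eq:holo}
\Big|\sum_{y^1,\dots,y^j}\Xi(y^1,\dots,y^j)\,\partial_{y^1}\cdots\partial_{y^j}f(v)\Big|\le\sqrt{j!}\,\|\Xi\|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The unitary displacement operator maps $\ket{\coh(v)}$ to $\ket{\coh(v+z)}$ up to a phase, so translates of tests are tests. The map $V=A\oplus(I-A^\dagger A)^{1/2}$ is an isometry, and $\bigoplus_tV^{\otimes t}$ sends $\ket{\coh(v)}$ to $\ket{\coh(Av)}$ tensored with a unit vector. This proves the first part.

By translation, it suffices to prove the second part at $v=0$, uniformly over tests. Each Taylor coefficient of $f$ is a fixed finite combination of matrix elements of $M$, so it is bounded. The part of the Taylor series that has degree $j$ in $v$ and degree $0$ in $\bar v$ is $\bra{\mathrm{vac}}M\ket{v^{\otimes j}}/\sqrt{j!}$. The sum in (\ref{eq:holo}) is therefore $\sqrt{j!}\,\bra{\mathrm{vac}}M\ket{\Pi_{\rm sym}\Xi}$.
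\end{proof}

By the first part, adding the same independent random vector to $X$ and $X'$ cannot increase $\dist(X,X')$. Consequently, $\dist$ is subadditive over direct sums of independent vectors.

Measurements on a fixed number of copies give tests as follows. Let $0\le Q\le I$ act on $k$ copies of Alice's system and $k$ copies of Bob's. On $\ket{\coh(u)}\otimes\ket{\coh(v)}$, count the particles on each side. Reject if either count is below $k$, and otherwise measure $Q$ on $k$ particles from each side. This defines the test
\begin{equation}\label{eq:poisson}
f_Q(u,v)=p_k(\|u\|^2)\,p_k(\|v\|^2)\,\tr\!\big[Q\,(\rho_u^{\otimes k}\otimes\rho_v^{\otimes k})\big],
\end{equation}
where $\rho_u=uu^\dagger/\|u\|^2$ and $p_k(\mu)=\Pr[\mathrm{Poisson}(\mu)\ge k]$. Let $Q^{T_B}$ be the partial transpose on Bob's side. Then $f_Q(u,\bar v)=f_{Q^{T_B}}(u,v)$. If $Q$ is the accepting element of an LOCC measurement, then $Q$ and $I-Q$ are separable, so $0\le Q^{T_B}\le I$. Hence $(u,v)\mapsto f_Q(u,\bar v)$ is a test as well. This is the standard partial-transpose method for bounding LOCC \cite{DLT}.

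The next lemma is a coherent-state counterpart of the lower bound in Ref.~\cite{ALL}. It is proved in Appendix~\ref{app:aux}.

\begin{lemma}[Conjugate versus independent vectors]\label{lem:pt}
Let $G,G'\in\C^D$ be independent, with independent $\CN(0,\nu)$ entries. Then $\dist(G\oplus\bar G,\,G\oplus G')\le\sqrt{3D}\,\nu$.
\end{lemma}

\subsection{Gaussian matrix product states}

Fix integers $r\ge L\ge2$, and let $\cH=(\C^2)^{\otimes L}$ and $N=2^L$. Let $g\in\cH$ have independent $\CN(0,1/N)$ entries. Put $r_0=r_L=1$ and $r_l=r$ for $0<l<L$. For $1\le l\le L$ and $s\in\{0,1\}$, let $A_l^s$ be independent $r_{l-1}\times r_l$ matrices with independent $\CN(0,1/(2r_l))$ entries. A \emph{Gaussian MPS} is the random vector
\begin{equation}
\psi(x)=A_1^{x_1}A_2^{x_2}\cdots A_L^{x_L},\qquad x\in\{0,1\}^L.
\end{equation}
This is a standard ensemble; see, e.g., Ref.~\cite{RR}. The vector $\psi$ has bond dimension at most $r$, its law is invariant under a global phase, and $\E\,\psi\psi^\dagger=I/N$.

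A \emph{weighted sum} with $m$ terms is a vector $\sum_{i=1}^m\sqrt{w_i}\,\psi_i$, where the $w_i\ge0$ are fixed numbers and the $\psi_i$ are independent Gaussian MPS. Its \emph{weight} is $W=\sum_iw_i$, and its bond dimension is at most $mr$. The following estimates are proved in Appendix~\ref{app:aux}.

\begin{lemma}[Norms]\label{lem:norms}
For integers $p\ge0$, we have $\E\|g\|^{2p}\le p!$. If $Lp\le r$, then $\E\|\psi\|^{2p}\le p!\,e^{p/4}$. A weighted sum $X$ of weight $W$ satisfies $\E XX^\dagger=WI/N$ and $\Var\|X\|^2\le W^2(1/N+4L/r)$.
\end{lemma}

\section{Hiding a random state}\label{app:hide}

In this appendix, $J,L\ge2$ and $r$ are integers, $\kappa\ge1$, $0<\eta\le1/2$, and
\begin{equation}\label{eq:rcond}
r\ge\max\{(JL)^2,\;8JL\sqrt\kappa\}.
\end{equation}
Different random vectors appearing in a sum are independent.

\begin{theorem}[Formal version of Theorem~\ref{ithm:hide}]\label{thm:hide}
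There are weighted sums $C$ and $Y$, each with at most $104J^8/\eta^2$ terms, such that $C$ has weight at most $\eta\kappa$, $Y$ has weight in $[\kappa/2,2\kappa]$, and
\begin{equation}
\dist(\sqrt\kappa\,g+C,\;Y)\le19\,\kappa\,4^{-J}.
\end{equation}
\end{theorem}

\subsection{Dependence on the weights}

The main step is to show that the response of a test to a change in one weight is almost a polynomial in that weight. The coefficients of the polynomial are the same for all terms. We defer the proof to Appendix~\ref{app:expansion}.

\begin{lemma}[Expansion]\label{lem:expansion}
Let $f$ be a test on $\cH$, and put
$F(w_0,\dots,w_m)=\E f\big(\sqrt{w_0}\,g+\sum_{i=1}^m\sqrt{w_i}\,\psi_i\big)$.
At every point where $0<w_i\le\min\{w_0,\kappa\}$ for all $i\ge1$, there are real numbers $\alpha_1,\dots,\alpha_J$ such that
\begin{equation}
\frac{\partial F}{\partial w_0}=\alpha_1,\qquad
\Big|\frac{\partial F}{\partial w_i}-\sum_{j=1}^J\alpha_jw_i^{j-1}\Big|\le8\cdot4^{-J}\quad\text{for all }i\ge1.
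\end{equation}
\end{lemma}

\subsection{Converting the Gaussian vector}

\begin{lemma}[Converting one half]\label{lem:half}
Let $0<\mu\le\kappa/2$. There are weighted sums $C_\mu$ and $Y_\mu$, each with at most $52J^7/\eta^2$ terms, such that $C_\mu$ has weight at most $\eta\mu$, the weight of $Y_\mu$ exceeds that of $C_\mu$ by exactly $\mu$, and
\begin{equation}
\dist\big(\sqrt{2\mu}\,g+C_\mu,\;\sqrt\mu\,g+Y_\mu\big)\le18\,\mu\,4^{-J}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=J-1$, $\beta=\eta\mu/d^3$ and $m=\lceil50d^7/\eta^2\rceil$. We use $d$ terms with weights $y_1(s),\dots,y_d(s)$ and $m$ further terms of common weight $s$, where $s$ increases from $0$. There are $m+d\le52J^7/\eta^2$ terms in total. Initially $y_i(0)=\beta i^2$. This defines $C_\mu$, whose weight is at most $\beta d^3=\eta\mu$. The weights evolve according to
\begin{equation}\label{eq:ode}
\dot y_i=-\frac{m\,s\,\ell_i(s)}{y_i},\qquad
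\ell_i(s)=\prod_{i'\ne i}\frac{s-y_{i'}}{y_i-y_{i'}}.
\end{equation}
The $\ell_i$ are the Lagrange polynomials for the current nodes $y_1,\dots,y_d$. They reproduce every polynomial of degree at most $d-1=J-2$. Hence
\begin{equation}\label{eq:conserved}
ms^{j-1}+\sum_i\dot y_i\,y_i^{j-1}=ms\Big(s^{j-2}-\sum_i\ell_i(s)\,y_i^{j-2}\Big)=0\qquad(2\le j\le J).
\end{equation}

We check that the solution exists up to $s_1=2\mu/m$. Note that $s_1\le\beta/2$. Suppose $0\le s\le s_1$ and $|y_i-\beta i^2|\le\beta/(4d)$ for all $i$. Then $y_i\ge3\beta/4$, and for $i'\neq i$,
\[
|s-y_{i'}|\le\beta i'^2\Big(1+\frac1{4d}\Big),\qquad
|y_i-y_{i'}|\ge\beta|i^2-i'^2|\Big(1-\frac1{6d}\Big).
\]
Moreover,
\[
\prod_{i'\ne i}\frac{i'^2}{|i^2-i'^2|}=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le2.
\]
Thus $|\ell_i(s)|\le2e^{1/4}\cdot\frac65\le4$, and $|\dot y_i|\le6ms/\beta$. The total variation of $y_i$ up to $s_1$ is then at most
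\[
\frac{3ms_1^2}{\beta}=\frac{12\mu^2}{m\beta}<\frac{\beta}{4d}.
\]
So the solution stays in this region on $[0,s_1]$, and the total variations of the $y_i$ sum to at most $\beta/4\le\mu/4$.

Give the Gaussian vector the weight $w_0(s)=2\mu-ms-\sum_i(y_i(s)-y_i(0))$, so that the total weight is constant. Since $w_0(s_1)\le\mu/4$, there is a first time $s_*<s_1$ at which $w_0=\mu$. Let $Y_\mu$ be the weighted sum at that time. For $0<s\le s_*$, all MPS weights are positive and at most $\mu\le\min\{w_0,\kappa\}$, so Lemma~\ref{lem:expansion} applies.

Now differentiate $F$ along the path. The coefficient of $\alpha_1$ vanishes because the total weight is constant. The coefficients of $\alpha_2,\dots,\alpha_J$ vanish by (\ref{eq:conserved}). Therefore $|dF/ds|\le8\cdot4^{-J}(m+\sum_i|\dot y_i|)$. Since $F$ is continuous at $s=0$, its total change is at most $8\cdot4^{-J}(2\mu+\mu/4)$. This holds for every test.
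\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Let $\mu_t=\kappa2^{-t}$ for $t=1,\dots,2J$, and set $C=\sum_tC_{\mu_t}$ and $Y=\sum_tY_{\mu_t}$. The bounds on the weights and on the number of terms follow from Lemma~\ref{lem:half}. We apply that lemma for $t=1,\dots,2J$ in turn, each time treating the other summands as an independent shift. This gives
\[
\dist\big(\sqrt\kappa\,g+C,\;\sqrt w\,g+Y\big)\le18\,\kappa\,4^{-J},\qquad w=\kappa4^{-J}.
\]
The averaged coherent state of $\sqrt w\,g$ is block diagonal in the particle number. Its vacuum probability is $\E e^{-w\|g\|^2}\ge1-w$. Hence $\dist(\sqrt w\,g,0)\le w$, which completes the proof.
\end{proof}

\section{Distributed inner product estimation}

\subsection{Hardness of IP for matrix product states}

\begin{theorem}[Formal version of Theorem~\ref{ithm:lower}]\label{thm:lower}
For every $\gamma\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\chi\ge\log^{13}n$ and $0<\lambda\le1$. Suppose an LOCC protocol on $k$ copies of each of $\rho,\sigma\in\MPS(n,\chi)$
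\begin{enumerate}
\item accepts with probability at least $2/3$ if $1-\tr(\rho\sigma)\le\gamma\lambda$, and
\item accepts with probability at most $1/3$ if $1-\tr(\rho\sigma)\ge(1-\gamma)\lambda$.
\end{enumerate}
Then $k\ge cK/(\lambda\log^{21}K)$. The same holds if the protocol only has to work for states supported on at most $K^3$ computational basis states. Such states have $M_0\le6\log K$ and Schmidt rank at most $K^3$ across every bipartition.
\end{theorem}

\begin{proof}
Let $\xi\in(0,1)$ be a sufficiently small constant depending only on $\gamma$, and put $\eta=\xi^2/100$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\chi$ and $\lambda$.

\emph{Parameters.} Set
\begin{equation}\label{eq:params}
J=L=\lfloor2\log K\rfloor-1,\qquad
B=\Big\lfloor\frac n{L+1}\Big\rfloor,\qquad
\kappa=\frac{\eta^4K}{4\cdot10^6\,nL^{20}},\qquad
r=\lceil8L^2\sqrt\kappa\rceil.
\end{equation}
For large $n$, we have $n\le K\le2^{n/2}$. Hence $L\to\infty$, $L+1\le n$, $n/(4L)\le B\le n$ and $K^2/4\le N\le K^2/2$. It follows that
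\begin{equation}\label{eq:Bkappa}
\Omega(K/L^{21})\le B\kappa\le K/L^{20}.
\end{equation}
We also have $\kappa\ge L^4$ for large $n$. Indeed, if $K=2^{n/2}$, then $L\le n$ and the claim is clear. If $K=n\chi^2$, then $L\le2\log n+4\log\chi=O(\chi^{1/13})$, so $L^{24}=o(\chi^2)$. Thus (\ref{eq:rcond}) holds and $r\le9L^2\sqrt\kappa$.

Let $C$ and $Y$ be given by Theorem~\ref{thm:hide}. Since $\sqrt\kappa\le\eta^2\chi/(2000L^{10})$, the bond dimension of $Y+C$ is at most
\begin{equation}\label{eq:bond}
2\cdot104L^8\eta^{-2}\cdot9L^2\sqrt\kappa\le0.94\,\chi\le\chi-2.
\end{equation}

\emph{The states.} Divide the first $B(L+1)$ qubits into $B$ consecutive blocks of length $L+1$. Define an isometry $\iota:\cH^{\oplus B}\to(\C^2)^{\otimes n}$ as follows. A vector $v$ in the $b$th summand is sent to the vector that equals $\ket1\otimes v$ on block $b$ and $\ket0$ on all other qubits. The range of $\iota$ is orthogonal to $\ket{0^n}$.

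Let $\mathbf Y,\mathbf Y',\mathbf C_0,\mathbf C_1,\mathbf C_2,\mathbf G,\mathbf G'$ be independent vectors in $\cH^{\oplus B}$. Each has $B$ independent components, distributed as $Y$, $C$ or $\sqrt\kappa\,g$ according to its letter. Let $\omega=\E\|\mathbf Y\|^2$, which lies in $[B\kappa/2,2B\kappa]$. For $u\in\cH^{\oplus B}$, put
\begin{equation}
\hat u=\iota(u)+\sqrt{(\lambda^{-1}-1)\,\omega}\;\ket{0^n}.
\end{equation}
The second term plays the role of the tilt in Ref.~\cite{ALL}. We give Alice and Bob the normalizations of $\hat u$ and $\hat v$, where
\begin{equation}
(u,v)=\begin{cases}
(\mathbf Y+\mathbf C_1,\;\mathbf Y+\mathbf C_2)&\text{in the \emph{near} case},\\
(\mathbf Y+\mathbf C_0,\;\mathbf Y'+\mathbf C_0)&\text{in the \emph{far} case}.
\end{cases}
\end{equation}
Consider any cut of the chain. The terms of $\hat u$ from blocks entirely to its left, together with the $\ket{0^n}$ term, form one product vector. The terms from blocks entirely to its right form another. At most one block is split by the cut. By (\ref{eq:bond}), the states therefore lie in $\MPS(n,\chi)$. They are supported on at most $1+BN\le K^3$ basis states.

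\emph{Their overlap.} We have $\E\|\mathbf C_i\|^2\le2\eta\omega$. By Markov's inequality, each bound $\|\mathbf C_i\|\le\xi\sqrt\omega$ fails with probability at most $0.02$. By Lemma~\ref{lem:norms} and $r\ge L^4$, we have $\Var\|\mathbf Y\|^2=o(\omega^2)$ and $\E|\langle\mathbf Y,\mathbf Y'\rangle|^2=\omega^2/(BN)$. So with probability $1-o(1)$, both $\|\mathbf Y\|^2$ and $\|\mathbf Y'\|^2$ are within $\xi\omega$ of $\omega$, and $|\langle\mathbf Y,\mathbf Y'\rangle|\le\xi\omega$.

In either case, with probability at least $0.96-o(1)$, the squared norms of $\hat u$ and $\hat v$ are therefore $\omega(\lambda^{-1}+O(\xi))$, and
\[
\frac{\langle\hat u,\hat v\rangle}{\omega}=\begin{cases}
\lambda^{-1}+O(\xi)&\text{in the near case},\\
\lambda^{-1}-1+O(\xi)&\text{in the far case}.
\end{cases}
\]
The implied constants are absolute. On this event, $1-\tr(\rho\sigma)$ is $O(\xi\lambda)$ in the near case and at least $\lambda-O(\xi\lambda)$ in the far case. For small $\xi$, the respective promise holds, and both squared norms are at least $\omega/(2\lambda)$.

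Suppose that $k\le B\kappa/(16\lambda)$. Let $Q$ be the accepting element of the protocol, and put
\[
\Phi(u,v)=f_Q\big(\hat u/\sqrt2,\;\hat v/\sqrt2\big).
\]
On the event above, the Poisson means in (\ref{eq:poisson}) are at least $B\kappa/(8\lambda)$. This is at least $2k$ and tends to infinity, so both Poisson factors are $1-o(1)$. Hence
\begin{equation}\label{eq:gap}
\E\,\Phi(\mathbf Y+\mathbf C_1,\mathbf Y+\mathbf C_2)\ge0.64-o(1),\qquad
\E\,\Phi(\mathbf Y+\mathbf C_0,\mathbf Y'+\mathbf C_0)\le0.38+o(1).
\end{equation}

\emph{Indistinguishability.} By Theorem~\ref{thm:hide} and subadditivity,
\begin{equation}\label{eq:delta}
\dist(\mathbf G+\mathbf C_i,\;\mathbf Y)\le\delta:=19B\kappa\,4^{-L}=O(K^{-3}).
\end{equation}
Fix vectors $z$ and $z'$. By Lemma~\ref{lem:tests}, the functions that send $u$ to $\Phi(u+z,u+z')$, to $\Phi(u+z,z')$ and to $\Phi(z,u+z')$ are tests. The factor $1/\sqrt2$ in $\Phi$ is what makes their linear parts contractions. Conditioning on the remaining vectors and using (\ref{eq:delta}) once for the first line and twice for the second, we get
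\begin{align}
\big|\E\,\Phi(\mathbf Y+\mathbf C_1,\mathbf Y+\mathbf C_2)-\E\,\Phi(\mathbf G+\mathbf C_0+\mathbf C_1,\mathbf G+\mathbf C_0+\mathbf C_2)\big|&\le\delta,\label{eq:h1}\\
\big|\E\,\Phi(\mathbf Y+\mathbf C_0,\mathbf Y'+\mathbf C_0)-\E\,\Phi(\mathbf G+\mathbf C_0+\mathbf C_1,\mathbf G'+\mathbf C_0+\mathbf C_2)\big|&\le2\delta.\label{eq:h2}
\end{align}
The protocol is LOCC and $\iota$ commutes with complex conjugation. Hence $(u,v)\mapsto\Phi(u+z,\bar v+z')$ is also a test. Apply Lemma~\ref{lem:pt} to this test, with $D=BN$ and $\nu=\kappa/N$. Since $\overline{\mathbf G'}$ has the same law as $\mathbf G'$, we obtain
\begin{equation}\label{eq:h3}
\big|\E\,\Phi(\mathbf G+z,\mathbf G+z')-\E\,\Phi(\mathbf G+z,\mathbf G'+z')\big|
\le\kappa\sqrt{3B/N}\le\frac{2\sqrt3\,B\kappa}{K}=o(1).
\end{equation}
Average (\ref{eq:h3}) over $z=\mathbf C_0+\mathbf C_1$ and $z'=\mathbf C_0+\mathbf C_2$, and combine it with (\ref{eq:h1}) and (\ref{eq:h2}). The two expectations in (\ref{eq:gap}) then differ by $o(1)$, a contradiction. Thus $k>B\kappa/(16\lambda)$, and (\ref{eq:Bkappa}) gives the theorem.
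\end{proof}

\begin{remark}[Limited quantum communication]\label{rem:qc}
The restriction to LOCC enters only in (\ref{eq:h3}). Suppose the parties may also exchange $q$ qubits in total. By teleportation, this is LOCC assisted by $q$ Bell pairs. The partial transpose of those pairs has trace norm $2^q$, so $\|Q^{T_B}\|\le2^q$. The bound in (\ref{eq:h3}) then grows by a factor of at most $2^{q+1}$, which is offset by increasing $L$ by $2q$ in (\ref{eq:params}). The conditions $L+1\le n$ and $\kappa\ge L^4$ still hold if $n^{\Omega(1)}\le\chi\le2^{n/5}$ and $q\le\poly(\log n)$. In that range, the lower bound for $\MPS(n,\chi)$ persists in the form $k=\Omega\big(n\chi^2/[\lambda(q+\log K)^{21}]\big)$.
\end{remark}

\subsection{Algorithm for IP based on learning}

We use two published results. First, IP for arbitrary states of dimension $d$ can be solved with $O(\sqrt d/\epsilon+1/\epsilon^2)$ copies and single-copy measurements \cite{ALL}. Second, random Clifford measurements on $O(\delta^{-2}\log(2m))$ single copies estimate the expectation values of $m$ given rank-one projectors to within $\delta$, all simultaneously with probability at least $0.99$ \cite{HKP}. We combine the second with a net and the minimum-distance rule of Ref.~\cite{Yatracos}.

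\begin{theorem}[Performance guarantee]\label{thm:upper}
For all $n,\chi\ge1$ and $0<\epsilon\le1/2$, IP with respect to $\MPS(n,\chi)$ can be solved with single-copy measurements on $O(K\log(2n/\epsilon)/\epsilon+1/\epsilon^2)$ copies.
\end{theorem}

\begin{proof}
If $K=2^{n/2}$, use Ref.~\cite{ALL}. Otherwise, let $\delta=\sqrt\epsilon/16$.

Every state in $\MPS(n,\chi)$ is generated by $n$ successive contractions $\C^\chi\to\C^2\otimes\C^\chi$ acting on a bond register \cite{PVWC}. The set of such contractions has a $(\delta/n)$-net in operator norm of size at most $(3n/\delta)^{4\chi^2}$. Two states whose contractions are rounded to the same net points differ by at most $2\delta$ in norm. So $\MPS(n,\chi)$ has a $2\delta$-net $\mathcal N$ in trace distance, consisting of pure states, with $\log|\mathcal N|=O(n\chi^2\log(n/\delta))$.

For distinct $\tau,\tau'\in\mathcal N$, the projector onto the positive eigenspace of $\tau-\tau'$ has rank one and attains their trace distance. Alice estimates all these projectors on $\rho$ to within $\delta$, using $O(\delta^{-2}\log|\mathcal N|)$ copies. She selects the $\hat\rho\in\mathcal N$ with the smallest maximal deviation from the estimates. The net point closest to $\rho$ has deviation at most $3\delta$, so $\hat\rho$ is within $6\delta$ of it, and within $8\delta$ of $\rho$. Bob obtains $\hat\sigma$ in the same way, and they exchange descriptions. Now
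\[
\tr(\rho\sigma)=\tr(\rho\hat\sigma)+\tr(\hat\rho\sigma)-\tr(\hat\rho\hat\sigma)+\tr[(\rho-\hat\rho)(\sigma-\hat\sigma)].
\]
By the Cauchy--Schwarz inequality, the last term is at most $2(8\delta)^2=\epsilon/2$ in absolute value. The third term is known. The first two can be measured locally to within $\epsilon/4$ each, with $O(1/\epsilon^2)$ further copies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $\lambda=\epsilon/\epsilon_0$ and $\gamma=(1-2\epsilon_0)/4$. Then $(1-2\gamma)\lambda>2\epsilon$, so an estimate with error $\epsilon$ solves the decision problem of Theorem~\ref{thm:lower}.

For the term $1/\epsilon^2$, give Alice $\ket{0^n}$ and give Bob $(\sqrt p\ket0+\sqrt{1-p}\ket1)\ket{0^{n-1}}$, with $p=1/2\pm\min\{2\epsilon,1/2\}$. The estimate distinguishes Bob's two possible states. Their overlap is at least $1-16\epsilon^2$, so $k=\Omega(1/\epsilon^2)$.
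\end{proof}

\subsection{Testing bond dimension}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
We use the notation from the proof of Theorem~\ref{thm:lower}, now with $K=n\chi^2$. The normalization of $\iota(\mathbf Y)$ lies in $\MPS(n,\chi)$. We show that the normalization of $\iota(\mathbf G+\mathbf C_0)$ is usually far from that class.

View each component $\mathbf G_b$ as a $2^{\lfloor L/2\rfloor}\times2^{\lceil L/2\rceil}$ matrix. The standard bound for Gaussian matrices gives $\E\|\mathbf G_b\|_{\rm op}^2=O(\kappa/\sqrt N)$. If $\phi$ is a unit vector of bond dimension at most $\chi$, then each component $\phi_b$ of $\iota^\dagger\phi$ has rank at most $\chi$ as such a matrix. Hence
\[
|\langle\phi,\iota(\mathbf G)\rangle|^2\le\Big(\sum_b\sqrt\chi\,\|\phi_b\|\,\|\mathbf G_b\|_{\rm op}\Big)^2\le\chi\sum_b\|\mathbf G_b\|_{\rm op}^2.
\]
The right-hand side does not depend on $\phi$ and has mean $O(\chi B\kappa/K)=o(B\kappa)$. With probability $0.98-o(1)$, it is $o(B\kappa)$, and also $\|\mathbf G\|^2=(1+o(1))B\kappa$ and $\|\mathbf C_0\|\le\xi\sqrt{2B\kappa}$. On this event, the normalization of $\iota(\mathbf G+\mathbf C_0)$ has overlap $O(\xi^2)\le\gamma$ with every member of $\MPS(n,\chi)$.

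Both vectors have squared norm at least $B\kappa/4$ with probability at least $0.98-o(1)$. If $k\le B\kappa/16$, the one-party version of (\ref{eq:poisson}) is therefore a test whose expectations on $\mathbf Y$ and $\mathbf G+\mathbf C_0$ differ by a constant. This contradicts (\ref{eq:delta}).
\end{proof}

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

We first derive two integration-by-parts identities for a Gaussian MPS. We then iterate them, and finally bound the remainder.

\subsection{Integration by parts}

Let $U_l(x_{\le l})=A_1^{x_1}\cdots A_l^{x_l}$ be a row vector, with $U_0=1$. Let $V_l(x_{>l})=A_{l+1}^{x_{l+1}}\cdots A_L^{x_L}$ be a column vector. Then $\psi(x)=U_l(x_{\le l})V_l(x_{>l})$. For $y,y'\in\{0,1\}^l$, put $\Gamma_l(y,y')=U_l(y)U_l(y')^\dagger$. For $0\le l\le L-1$ and $x\in\{0,1\}^L$, define
\begin{equation}
Z_l(x)=2^{l-L}\sum_{y\in\{0,1\}^l}\Gamma_l(x_{\le l},y)\,\bar\partial_{(y,x_{>l})}.
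\end{equation}
This is a differential operator with random coefficients. The coefficients always stand outside all derivatives, and the result is evaluated at $\psi$. Note that $Z_0(x)=\bar\partial_x/N$ is not random.

\begin{lemma}\label{lem:ibp}
Let $h:\cH\to\C$ be smooth, with derivatives of polynomial growth. Then, for $1\le l\le L-1$,
\begin{align}
\E[\psi(x)\,h]&=\E[Z_{L-1}(x)h],\label{eq:ibp1}\\
\E[Z_l(x)h]&=\E[Z_{l-1}(x)h]+\frac1r\sum_{z\in\{0,1\}^L}\E\big[\psi(x_{\le l},z_{>l})\,Z_{l-1}(z_{\le l},x_{>l})\,\partial_zh\big].\label{eq:ibp2}
\end{align}
\end{lemma}

\begin{proof}
Write $\psi(x)=\sum_aU_{L-1}(x_{<L})_a\,A_L^{x_L}(a)$ and apply (\ref{eq:stein}) to $A_L^{x_L}(a)$, which has variance $1/2$. We have
\[
\frac{\partial h(\psi)}{\partial\overline{A_L^{x_L}(a)}}=\sum_y\overline{U_{L-1}(y)_a}\;\bar\partial_{(y,x_L)}h.
\]
Summing over $a$ gives (\ref{eq:ibp1}).

For (\ref{eq:ibp2}), write
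\[
Z_l(x)h=2^{l-L}\sum_{y\in\{0,1\}^{l-1}}\sum_{s,a,b}U_l(x_{\le l})_a\;\overline{U_{l-1}(y)_b}\;\overline{A_l^s(b,a)}\;\bar\partial_{(y,s,x_{>l})}h.
\]
Apply (\ref{eq:stein}) to $\overline{A_l^s(b,a)}$, which has variance $1/(2r)$. The derivative with respect to $A_l^s(b,a)$ acts on two factors.

On $U_l(x_{\le l})_a$ it gives $\delta_{s,x_l}U_{l-1}(x_{<l})_b$. The sum over $a$ contributes a factor $r$, and the result is $Z_{l-1}(x)h$.

On the function of $\psi$ it acts as $\sum_{z:\,z_l=s}U_{l-1}(z_{<l})_b\,V_l(z_{>l})_a\,\partial_z$. The sum over $a$ gives $\psi(x_{\le l},z_{>l})$, and the sum over $b$ gives $\Gamma_{l-1}(z_{<l},y)$. The result is
\[
\frac1r\sum_z\psi(x_{\le l},z_{>l})\;2^{l-1-L}\sum_y\Gamma_{l-1}(z_{<l},y)\,\bar\partial_{(y,z_l,x_{>l})}\partial_zh,
\]
which is the second term of (\ref{eq:ibp2}).
\end{proof}

\subsection{Iteration}

Fix a function $h$ whose derivatives are all bounded. Let $X_1,\dots,X_j$ be \emph{slots}, each equal to $\psi$ or to one of the $Z_l$. For an operator $T$ on $\cH^{\otimes j}$, define
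\begin{equation}
[T;X_1,\dots,X_j]=\E\sum_{\mathbf x,\mathbf y}T(\mathbf y,\mathbf x)\,X_1(x^1)\cdots X_j(x^j)\,\partial_{y^1}\cdots\partial_{y^j}h.
\end{equation}
The $Z_l$ contain only antiholomorphic derivatives, so they commute with the factors $\psi(x^i)$.

We apply Lemma~\ref{lem:ibp} to one \emph{active} slot while all other slots are $\psi$ or $Z_0$. Those other slots are absorbed into the function in the lemma. Identity (\ref{eq:ibp1}) replaces an active slot $\psi$ by $Z_{L-1}$ and leaves $T$ unchanged.

In (\ref{eq:ibp2}), the derivative $\partial_z$ either acts on one of the factors $\psi(x^i)$, setting $z=x^i$, or acts on $h$. Let $S_i$ be the unitary that swaps the first $l$ qubits of the active slot with those of slot $i$. Then
\begin{equation}\label{eq:step}
[T;\dots,Z_l,\dots]=\Big[T\Big(I+\frac1r\sum_{i:\,X_i=\psi}S_i\Big);\dots,Z_{l-1},\dots\Big]+\Big[\frac1r(T\otimes I)S_{j+1};\dots,Z_{l-1},\dots,\psi\Big].
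\end{equation}
We call the first term a \emph{stay} and the second a \emph{growth}. A growth appends one slot.

A \emph{round} takes the first slot equal to $\psi$ and turns it into $Z_0$, by one use of (\ref{eq:ibp1}) and $L-1$ uses of (\ref{eq:step}). We start from $[I;\psi]=\E\sum_x\psi(x)\partial_xh$ and perform $J$ rounds. A term is set aside as soon as a round leaves it with no slot equal to $\psi$.

Each round creates exactly one slot $Z_0$. A term set aside after round $j$ therefore has exactly $j$ slots, all equal to $Z_0$. These terms sum to $\E[\cD_jh]$, where $\cD_j$ is a differential operator with constant coefficients. It has degree exactly $j$ in $\partial$ and $j$ in $\bar\partial$, and it depends only on $j$, $L$ and $r$. For $j=1$, the only term consists of stays with empty sums, so
\begin{equation}\label{eq:D1}
\cD_1=\frac1N\sum_x\bar\partial_x\partial_x.
\end{equation}

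Every remaining term has $J$ slots $Z_0$ followed by $j-J\ge1$ slots $\psi$. Put $P=JL$. Such a term has passed through $J(L-1)$ uses of (\ref{eq:step}), of which $j-1$ were growths. Hence $j\le P$, and there are at most $P^{j-1}/(j-1)!$ such terms for each $j$. A stay multiplies the operator norm of $T$ by at most $1+P/r$, and a growth multiplies it by $1/r$. Since $r\ge P^2$, we have $(1+P/r)^P\le e$. In summary,
\begin{equation}\label{eq:expansion}
\E\sum_x\psi(x)\partial_xh=\sum_{j=1}^J\E[\cD_jh]+\sum_{j=J+1}^P\ \sum_{T\in\mathcal T_j}[T;\underbrace{Z_0,\dots,Z_0}_{J},\underbrace{\psi,\dots,\psi}_{j-J}],
\qquad
\sum_{T\in\mathcal T_j}\|T\|\le\frac{e\,(P/r)^{j-1}}{(j-1)!},
\end{equation}
where $\mathcal T_j$ lists the operators of the remaining terms with $j$ slots.

\subsection{The remainder}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $X=\sqrt{w_0}\,g+\sum_i\sqrt{w_i}\,\psi_i$ and define $\alpha_j=\mathrm{Re}\,\E[(\cD_jf)(X)]$. We may differentiate under the expectation, because the derivatives of $f$ are bounded. Since $f$ is real, (\ref{eq:stein}) and (\ref{eq:D1}) give
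\[
\frac{\partial F}{\partial w_0}=\frac1{\sqrt{w_0}}\,\mathrm{Re}\,\E\sum_xg(x)(\partial_xf)(X)=\alpha_1.
\]

Fix $i\ge1$ and write $w=w_i$ and $\psi=\psi_i$. Let $h(v)=\E f(\sqrt w\,v+X-\sqrt w\,\psi)$, where the expectation is over $g$ and the other terms. Then
\[
\frac{\partial F}{\partial w_i}=\frac1w\,\mathrm{Re}\,\E\sum_x\psi(x)\partial_xh,\qquad
\E[\cD_jh]=w^j\,\E[(\cD_jf)(X)].
\]
The first sum in (\ref{eq:expansion}) thus contributes $\sum_j\alpha_jw^{j-1}$.

Consider a term of the second sum. It contains $j+J$ derivatives of $h$, each of which is $\sqrt w$ times a derivative of $f$. We remove the $J$ antiholomorphic derivatives with the help of the Gaussian vector. By (\ref{eq:stein}), for each derivative $f'$ of $f$,
\[
N^{-J}\,\E_g\big[(\bar\partial_{x^1}\cdots\bar\partial_{x^J}f')(X)\big]=w_0^{-J/2}\,\E_g\big[g(x^1)\cdots g(x^J)\,f'(X)\big].
\]
No further terms arise, because the factors $g(x)$ are holomorphic in $g$. The term therefore equals
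\[
w^{j/2}\Big(\frac w{w_0}\Big)^{J/2}\,\E\sum_{\mathbf y}\Xi(\mathbf y)\,(\partial_{y^1}\cdots\partial_{y^j}f)(X),\qquad
\Xi=T\big(g^{\otimes J}\otimes\psi^{\otimes(j-J)}\big).
\]
Only holomorphic derivatives are left, so the dimension-free bound (\ref{eq:holo}) applies. We also have $w\le w_0$, and Lemma~\ref{lem:norms} applies because $Lj\le P^2\le r$. The absolute value of the term is thus at most
\[
w^{j/2}\sqrt{j!}\,\|T\|\;\E\|g\|^J\,\E\|\psi\|^{j-J}
\le w^{j/2}\sqrt{j!}\,\|T\|\,\sqrt{J!\,(j-J)!}\;e^{j/8}
\le w^{j/2}\,j!\,e^{j/8}\,\|T\|.
\]
Sum over $T$ and $j$ using (\ref{eq:expansion}), and divide by $w$. By (\ref{eq:rcond}), both $P/r$ and $P\sqrt w/r$ are at most $1/8$. Since $je^{j/8}\le2^j$, the total error is at most
\[
\sum_{j>J}e\,j\,e^{j/8}\,\frac Pr\Big(\frac{P\sqrt w}{r}\Big)^{j-2}
\le\sum_{j>J}e\,2^j\,8^{1-j}=\frac{8e}{3}\,4^{-J}\le8\cdot4^{-J}.\qedhere
\]
\end{proof}

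\section{Proofs of Lemmas~\ref{lem:pt} and~\ref{lem:norms}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:pt}]
The averaged coherent states of $G\oplus\bar G$ and $G\oplus G'$ are $\Omega_1^{\otimes D}$ and $\Omega_0^{\otimes D}$, for two-mode states $\Omega_1$ and $\Omega_0$. Let $a^\dagger,b^\dagger$ be the creation operators of the two modes, and let $\hat n=a^\dagger a+b^\dagger b$. Put $\zeta_0=\nu/(1+\nu)$ and $\zeta_1=\nu/(1+2\nu)$.

The state $\Omega_0$ is thermal, so $\Omega_0=R_0^2$ with $R_0=(1+\nu)^{-1}\zeta_0^{\hat n/2}$. For the vectors $\ket{e_z}=e^{z_1a^\dagger+z_2b^\dagger}\ket{\mathrm{vac}}$, a Gaussian integral over $\alpha\sim\CN(0,\nu)$ gives
\[
\bra{e_z}\Omega_1\ket{e_{z'}}
=\E\,e^{-2|\alpha|^2+\alpha(\bar z_1+z_2')+\bar\alpha(\bar z_2+z_1')}
=\frac{\exp[\zeta_1(\bar z_1+z_2')(\bar z_2+z_1')]}{1+2\nu}.
\]
Hence $\Omega_1=R_1R_1^\dagger$ with $R_1=(1+2\nu)^{-1/2}e^{\zeta_1a^\dagger b^\dagger}\zeta_1^{\hat n/2}$. In the number basis, $R_0$ is diagonal and $R_1$ has the diagonal entries of $(1+2\nu)^{-1/2}\zeta_1^{\hat n/2}$. By Uhlmann's theorem and $\zeta_0\ge\zeta_1$, the root fidelity of $\Omega_0$ and $\Omega_1$ is at least
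\[
\tr(R_0R_1)\ge\frac{(1-\zeta_1)^{-2}}{(1+\nu)\sqrt{1+2\nu}}=\Big(1-\frac{\nu^2}{(1+\nu)^2}\Big)^{3/2}.
\]
The squared fidelity of the $D$-fold tensor powers is therefore at least $1-3D\nu^2$. The Fuchs--van de Graaf inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
The variable $\|g\|^2$ is an average of standard exponential variables, so $\E\|g\|^{2p}\le p!$ by convexity.

View $U_l$ as a $2^l\times r_l$ matrix, and condition on $U_{l-1}$, with singular values $\sigma_i$. By unitary invariance, $\|U_l\|_F^2$ is distributed as $\sum_i\sigma_i^2\Theta_i$. Here each $\Theta_i$ is an average of $2r_l$ independent standard exponential variables. By convexity,
\[
\E\big[\|U_l\|_F^{2p}\,\big|\,U_{l-1}\big]\le\|U_{l-1}\|_F^{2p}\prod_{i=0}^{p-1}\Big(1+\frac i{2r_l}\Big).
\]
The product is at most $e^{p^2/(4r)}$ for $l<L$, and at most $p!$ for $l=L$. Since $\|U_L\|_F=\|\psi\|$, we get $\E\|\psi\|^{2p}\le p!\,e^{Lp^2/(4r)}$, which gives the second claim.

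By Wick's theorem, $\E\|\psi\|^4$ is a sum over the choice of one of two pairings, identity or swap, at each site. Each swap contributes a factor $1/2$. Each pair of neighboring sites with different pairings contributes a factor $1/r$. The two constant choices give $1$ and $1/N$. The other choices give at most $2[(1+1/r)^{L-1}-1]\le4L/r$ in total. So $\Var\|\psi\|^2\le1/N+4L/r$. For a weighted sum $X$, independence and phase invariance give $\E XX^\dagger=WI/N$ and
\[
\Var\|X\|^2=\sum_iw_i^2\,\Var\|\psi\|^2+\frac1N\sum_{i\ne i'}w_iw_{i'}\le W^2\Big(\frac1N+\frac{4L}r\Big).\qedhere
\]
\end{proof}

\end{document}
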